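\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\eone}{\mathbf{e}_1}

\begin{document}

\title[V-cycle optimality beyond the energy norm]
{V-cycle optimality beyond the energy norm for DCT-III, $\tau$ and
circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Galerkin V-cycle in the multilevel DCT-III, $\tau$ and
circulant algebras in the Euclidean norm of the residual and of the
error. Let the symbol be a polynomial comparable to $|x|^{2q}$, let the
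projector be of B-spline type of order $r>q$, and let the cycle be
symmetric, with any fixed positive number of Richardson steps. If
$r>2q$, the number of cycles needed is bounded independently of the grid
size $n$, and $O(\log\log n)$ cycles suffice for the maximum norm of the
error. If $r\le 2q$, at least $c\log n$ cycles are needed, except
possibly for finitely many values of the damping parameter. The first
case contains the standard DCT-III method, the second the Poisson
equation with linear interpolation. The main tool is an entrywise bound
for all powers of the iteration matrix in the frequency basis, which
holds for arbitrary symbols and projectors in these algebras.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Multigrid methods designed from the symbol were introduced by Fiorentino
and Serra \cite{FS} for $\tau$ and Toeplitz matrices, and were later
adapted to the circulant \cite{ST} and DCT-III \cite{CST} algebras.
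Convergence of the V-cycle at a rate independent of the size was proved
in \cite{ADS,AD}, and by Tablino Possio \cite{TP} for DCT-III matrices;
see \cite{CDRT} for further projectors. Like the variational theory on
which they rest \cite{BH,Mc,RS}, these results concern the energy norm
of the error.

In practice, and in the tables of \cite{TP}, the iteration is stopped on
the Euclidean norm of the residual. Passing from one norm to the other
costs the square root of the condition number. With $n$ grid points in
each direction, the energy theory therefore bounds the reported
iteration counts only by $O(\log n)$. Our aim is to decide whether this
logarithm is really present, so we make the norm part of the definition
of optimality.

\begin{defn}\label{def:opt}
An iterative method with iteration matrix $E$ is \emph{optimal in the
norm} $\|\cdot\|$ on a family of linear systems if one step costs a
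bounded number of products with the coefficient matrix, and
$\|E^k\|\le C\eta^k$ for all $k$, with $C$ and $\eta<1$ independent of
the size.
\end{defn}

Outside the energy norm, the classical results concern the two-grid
method and the W-cycle. Euclidean estimates for sufficiently many
smoothing steps are given in \cite{H}, and the conditions on the orders
of the grid transfers in a two-grid method go back to Brandt and Hemker
\cite{Br,He}. Reusken \cite{Re} proved a two-grid estimate in the maximum
norm and showed that it must contain a logarithm. The recent paper
\cite{Lp} gives W-cycle estimates in $L^p$ and $W^{1,p}$, again under
conditions on the number of smoothing steps. The V-cycle bounds of
Nabben and Rooch \cite{NR} allow a general inner product, but require
coarse grid corrections that are orthogonal in it. We know of no earlier
size-independent Euclidean estimate for the V-cycles of
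\cite{ADS,AD,TP}.

Consider, in any dimension, a polynomial symbol comparable to $|x|^{2q}$
and a projector whose symbol, cutting operator included, has modulus
$\prod_i|\cos(x_i/2)|^r$ with $r>q$. Take the Galerkin V-cycle with
$\nu\ge1$ pre-smoothing and $\nu$ post-smoothing Richardson steps, with
parameter $\omega/\|f_s\|_\infty$ on the level with symbol $f_s$, where
$0<\omega<2$. We prove the following.
\begin{itemize}
\item If $r>2q$, the V-cycle is optimal in the Euclidean norm of the
residual and of the error, already for $\nu=1$
(Theorem~\ref{thm:pos}). It reduces the maximum norm of the error by any
fixed factor in $O(\log\log n)$ cycles (Theorem~\ref{thm:max}).
\item If $r\le2q$, then for every $\nu$, every $\omega<1$ and all but
finitely many $\omega\in[1,2)$, the V-cycle is not optimal in these
Euclidean norms. There are $\alpha,c>0$ such that, for a smooth
right-hand side and large $n$, each of the first $c\log n$ residuals is
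at least $n^\alpha$ times the initial one. Krylov acceleration does not
restore optimality in the residual norm (Theorem~\ref{thm:neg}).
\end{itemize}
The polynomial $(1+\cos x)^q$ gives $r=2q$ in the $\tau$ and circulant
algebras. In the DCT-III algebra it gives $r=2q+1$, because the cutting
operator there averages two neighbours. Methods that look alike in the
energy theory thus lie on opposite sides of the threshold.

Both statements come from an analysis that needs no assumption on the
zeros of the symbol or of the projector. In the frequency basis, $k$
symmetric V-cycles are dominated entrywise by $2k$ times the
corresponding additive method (Theorem~\ref{thm:dom}). The same analysis
gives a necessary and sufficient condition for a symmetric V-cycle that
is optimal in the energy norm to be optimal in a given norm depending
only on the moduli of the frequency components (Theorem~\ref{thm:crit}).
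Two known ideas lie behind it. A V-cycle is an additive method with
smoothed prolongations \cite{V}, and matrices built on nested partitions
can be inverted level by level, as in the theory of ultrametric matrices
\cite{MMS,DMS}. We perform this inversion with a complex parameter and
observe that it preserves a half-plane.

The general estimates are proved in \S\ref{sec:general}. In
\S\ref{sec:algebras} we fix the methods for the three algebras, and in
\S\ref{sec:vcycle} we treat the cases $r>2q$ and $r\le2q$. Examples are
given in \S\ref{sec:examples}, and costs and open points are discussed
in \S\ref{sec:concl}.

\section{Multi-grid methods in the frequency basis}\label{sec:general}

Let $G_0,\dots,G_L$ be finite index sets, level $0$ being the finest.
Let $A=A_0$ be positive definite on $\C^{G_0}$, let the prolongations
$P_s:\C^{G_{s+1}}\to\C^{G_s}$ be injective, and set
$A_{s+1}=P_s^HA_sP_s$. We write $U_s$ and $V_s$ for the iteration
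matrices of the whole pre-smoothing and post-smoothing phases. The
iteration matrix of the V-cycle is $E=E_0$, where
\[
E_L=0,\qquad
E_s=V_s\bigl[I-P_s(I-E_{s+1})A_{s+1}^{-1}P_s^HA_s\bigr]U_s .
\]
Moduli, real parts and inequalities of matrices are always meant
\emph{entrywise}. The entries of a diagonal matrix $D$ are written
$D(x)$.

\begin{defn}\label{def:diag}
The hierarchy is \emph{diagonal} if every row of every $P_s$ has at most
one nonzero entry, and $A_s,U_s,V_s$ are real diagonal matrices with
$|U_s(x)|\le1$, $|V_s(x)|\le1$ and $U_s(x)V_s(x)>-1$.
\end{defn}

The condition on $P_s$ says that each fine frequency is aliased to at
most one coarse frequency. It holds, in the eigenvector bases, for the
usual cutting operators of the circulant, $\tau$ and DCT-III algebras
(for the last, see \cite[Lemma 3.1]{TP}). It is preserved by tensor
products and by multiplication with any matrix of the algebra.
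Throughout this section the hierarchy is diagonal.

We use energy coordinates:
\[
Q_s=A_s^{1/2}P_sA_{s+1}^{-1/2},\qquad M_s=A_s^{1/2}E_sA_s^{-1/2},\qquad
T_s=I-M_s ,
\]
with $M=M_0$ and $T=T_0$. Put $U_L=V_L=0$, $S_s=U_sV_s$ and $B_s=I-S_s$.
Then $Q_s^HQ_s=I$ and
\begin{align}
M_s&=V_s\bigl[I-Q_sQ_s^H+Q_sM_{s+1}Q_s^H\bigr]U_s,\label{eq:M}\\
T_s&=B_s+V_sQ_sT_{s+1}Q_s^HU_s,\qquad T_L=B_L=I.\label{eq:T}
\end{align}
By induction, $M_s$ and the bracket in \eqref{eq:M} have spectral norm at
most $1$. The columns of $Q_s$ are unit vectors with disjoint supports.
Hence, for diagonal $\Delta$, the matrix $Q_s^H\Delta Q_s$ is diagonal,
and its diagonal entries are convex combinations of those of $\Delta$.

\begin{lem}\label{lem:rec}
Let $\Real\gamma\ge-1/2$. The recursion
\begin{equation}\label{eq:Gamma}
\Gamma_0=\gamma I,\qquad D_s=I+\Gamma_sB_s,\qquad
\Gamma_{s+1}=Q_s^HS_s\Gamma_sD_s^{-1}Q_s
\end{equation}
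defines diagonal matrices with $\Real\Gamma_s(x)\ge-1/2$ and
$\Real D_s\ge(I+S_s)/2$. If $\gamma=\zeta/(1-\zeta)$ with $|\zeta|<1$,
then $|\Gamma_s(x)|\le|\zeta|/(1-|\zeta|)$. The matrices
$Y_s=T_s(I+\Gamma_sT_s)^{-1}$ exist, and
\begin{equation}\label{eq:Y}
Y_L=D_L^{-1},\qquad
Y_s=B_sD_s^{-1}+V_sD_s^{-1}Q_s\,Y_{s+1}\,Q_s^HD_s^{-1}U_s .
\end{equation}
\end{lem}

\begin{proof}
The set $\Omega_\varrho=\{w/(1-w):|w|\le\varrho,\ w\ne1\}$ is a disc for
$\varrho<1$, and $\Omega_1$ is the half-plane $\Real\gamma\ge-1/2$. If
$\Gamma_s(x)=w/(1-w)\in\Omega_\varrho$ and $\sigma=S_s(x)\in(-1,1]$, then
\[
\Real D_s(x)\ge1-\frac{1-\sigma}2=\frac{1+\sigma}2>0,\qquad
\frac{\sigma\Gamma_s(x)}{D_s(x)}=\frac{\sigma w}{1-\sigma w}
\in\Omega_\varrho .
\]
Since $\Omega_\varrho$ is convex, the claims on $\Gamma_s$ and $D_s$
follow by induction.

For \eqref{eq:Y} we argue from level $L$, where the claim is clear, to
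level $0$. Let $(I+\Gamma_sT_s)z=h$ and $z'=Q_s^HU_sz$. By \eqref{eq:T},
\[
z=D_s^{-1}\bigl(h-\Gamma_sV_sQ_sT_{s+1}z'\bigr).
\]
Applying $Q_s^HU_s$ gives
$(I+\Gamma_{s+1}T_{s+1})z'=Q_s^HD_s^{-1}U_sh$. Thus $h$ determines $z'$
and $z$, so $I+\Gamma_sT_s$ is invertible. Since
$I-B_s\Gamma_sD_s^{-1}=D_s^{-1}$,
\[
T_sz=B_sz+V_sQ_sT_{s+1}z'=B_sD_s^{-1}h+V_sD_s^{-1}Q_sT_{s+1}z',
\]
and this is \eqref{eq:Y}.
\end{proof}

Iterating \eqref{eq:Y}, we obtain
$Y(\gamma):=T(I+\gamma T)^{-1}=\sum_{s=0}^LZ_s$, where
\begin{equation}\label{eq:Z}
Z_s=(V_0D_0^{-1}Q_0)\cdots(V_{s-1}D_{s-1}^{-1}Q_{s-1})\,B_sD_s^{-1}\,
(Q_{s-1}^HD_{s-1}^{-1}U_{s-1})\cdots(Q_0^HD_0^{-1}U_0).
\end{equation}
For $\gamma=\zeta/(1-\zeta)$ we have
$Y=(1-\zeta)(I-M)(I-\zeta M)^{-1}$, and therefore
\begin{equation}\label{eq:gen}
\sum_{k\ge1}\zeta^{k-1}(I-M^k)=(1-\zeta)^{-2}\,Y,\qquad|\zeta|<1 .
\end{equation}
Define $\tilde U_s,\tilde V_s,\tilde B_s$ by multiplying
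$|U_s|,|V_s|,B_s$ by $2(I+S_s)^{-1}$, and set
\[
H_s=(\tilde V_0|Q_0|)\cdots(\tilde V_{s-1}|Q_{s-1}|)\,\tilde B_s\,
(|Q_{s-1}|^T\tilde U_{s-1})\cdots(|Q_0|^T\tilde U_0),\qquad
H=\sum_{s=0}^LH_s .
\]
For $s<L$, let $M_{(s)}$ be the matrix obtained in place of $M$ when the
coarse grid correction on level $s$ is omitted, that is, when $T_{s+1}$
is replaced by $0$. Put $M_{(-1)}=I$ and $M_{(L)}=M$.

\begin{thm}[Domination]\label{thm:dom}
In a diagonal hierarchy, for all $k\ge1$ and $0\le s\le L$,
\[
\bigl|M_{(s-1)}^k-M_{(s)}^k\bigr|\le kH_s,\qquad\text{and hence}\qquad
|I-M^k|\le kH .
\]
Consequently, if $\|M\|_2\le\rho$ and $\|WHW^{-1}\|_2\le K$ for a
positive definite diagonal matrix $W$, then
\begin{equation}\label{eq:interp}
\|W^\vartheta M^kW^{-\vartheta}\|_2\le(1+kK)^\vartheta
\rho^{(1-\vartheta)k},\qquad0\le\vartheta\le1 .
\end{equation}
\end{thm}

\begin{proof}
Replacing $T_{s+1}$ by $0$ does not change $\Gamma_0,\dots,\Gamma_s$, and
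the proof of Lemma~\ref{lem:rec} applies with $Y_{s+1}=0$. So
\eqref{eq:gen} holds for $M_{(s)}$ with $Z_0+\dots+Z_s$ in place of $Y$.
The function $Z_s=\sum_jZ_{s,j}\zeta^j$ is analytic for $|\zeta|<1$, and
comparing coefficients gives
\[
M_{(s-1)}^k-M_{(s)}^k=k\sum_{j<k}\Bigl(1-\frac jk\Bigr)Z_{s,j}.
\]
By Lemma~\ref{lem:rec}, $|Z_s|\le H_s$ in the unit disc. For $\varrho<1$,
the sum $\sum_{j<k}(1-j/k)Z_{s,j}\varrho^j$ is an average of $Z_s$ over
the circle $|\zeta|=\varrho$ against the nonnegative Fej\'er kernel, so
its modulus is at most $H_s$. Let $\varrho\to1$. Finally,
$\|WM^kW^{-1}\|_2\le1+kK$, and \eqref{eq:interp} is the three lines
theorem for $w\mapsto W^wM^kW^{-w}$.
\end{proof}

We call the cycle \emph{symmetric} if $U_s=V_s$ for all $s$. In that case
$\tilde U_s=\tilde V_s\le I$ and $\tilde B_s\le2B_s$, so
\[
H\le2\sum_s\bigl|Q_0\cdots Q_{s-1}B_sQ_{s-1}^H\cdots Q_0^H\bigr| .
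\]
Without the moduli, this sum is the additive method of BPX type
\cite{BPX} built on the same smoothers. For symmetric cycles there is
also an exact criterion. A norm is \emph{absolute} if $z$ and $|z|$
always have the same norm. Such a norm is monotone, so $|X|\le X'$
implies $\|X\|\le\|X'\|$ for the induced norm.

\begin{thm}\label{thm:crit}
Consider a symmetric cycle in a diagonal hierarchy with
$\|M\|_2\le\rho<1$, and an absolute norm $\|\cdot\|$ on $\C^{G_0}$. If
$\|(I+M)^{-1}\|\le\kappa$, then $\|M^k\|\le C\eta^k$ for all $k\ge0$,
where $C$ and $\eta<1$ depend only on $\rho$ and $\kappa$. Conversely,
such a bound implies $\|(I+M)^{-1}\|\le C/(1-\eta)$.
\end{thm}

\begin{proof}
The converse follows from the Neumann series. For the direct part,
multiply the basis vectors by unimodular numbers, from the coarsest level
to the finest, so that all entries of $V_sQ_s$ become nonnegative. This
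changes no norm. By \eqref{eq:Z}, $Y(\gamma)\ge0$ for real
$\gamma\ge-1/2$.

Mark with a star the values at $\gamma=-1/2$. We claim that
$\Real\Gamma_s\ge\Gamma_s^*$ whenever $\Real\gamma\ge-1/2$. If this holds
on level $s$, then $|D_s^{-1}|\le(D_s^*)^{-1}$. The identity
$\Gamma/D=(1-1/D)/B$, used for the entries with $B>0$, then gives
$\Real(\Gamma_sD_s^{-1})\ge\Gamma_s^*(D_s^*)^{-1}$; for the entries with
$B=0$ this is the hypothesis. Since $S_s\ge0$, the claim follows on level
$s+1$. Thus \eqref{eq:Z} yields
\[
|Y(\gamma)|\le Y(-1/2)=4(I+M)^{-1}-2I,\qquad
\|Y(\gamma)\|\le4\kappa+2\qquad(\Real\gamma\ge-1/2).
\]
In particular $T=Y(0)$ is nonnegative and $\|T\|\le4\kappa+2$.

Since $T^{-1}=\lim_{\gamma\to+\infty}(\gamma I-\gamma^2Y(\gamma))$, we
have $T^{-1}=\Delta-N$, where $\Delta$ is the diagonal part and $N\ge0$.
The matrix $T$ is Hermitian with eigenvalues at least $1-\rho$, so
$0<\Delta(x)\le K:=1/(1-\rho)$. From $T=\Delta^{-1}+\Delta^{-1}NT$ we get
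first $T\ge\Delta^{-1}$ and then $T\ge\Delta^{-1}N\Delta^{-1}$. Hence
$N\le K^2T$ and $\|T^{-1}\|\le K+K^2(4\kappa+2)$. For
$\gamma=\zeta/(1-\zeta)$,
\[
(I-\zeta M)^{-1}=(1+\gamma)(I+\gamma T)^{-1}
=T^{-1}Y+T^{-1}-T^{-2}Y .
\]
So $\|(I-\zeta M)^{-1}\|\le R=R(\rho,\kappa)$ for $|\zeta|<1$, and by
continuity for $|\zeta|\le1$. As $\|M\|\le4\kappa+3$, a Neumann series
gives the bound $2R$ for $|\zeta|\le1+1/(2R(4\kappa+3))$. Cauchy's
estimates complete the proof.
\end{proof}

\section{Multi-grid methods for DCT-III, $\tau$ and circulant matrices}
\label{sec:algebras}

Fix integers $d\ge1$, $r>q\ge1$ and $n_L\ge3$, and let $n_s=2^{L-s}n_L$
and $n=n_0$. The size grows with $L$, while $n_L$ stays fixed.
Frequencies are taken modulo $2\pi\Z^d$, and $|x|$ is the maximum norm of
the representative of $x$ in $[-\pi,\pi)^d$. The constants in $\lesssim$
and $\asymp$ do not depend on $L$, on the level, on the frequency or on
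the iteration index. Let $f=f_0$ be a trigonometric polynomial with
\[
f(x)\asymp|x|^{2q},
\]
and let
\[
p(x)=\prod_{i=1}^d\cos^r\frac{x_i}2\quad(r\text{ even}),\qquad
p(x)=\prod_{i=1}^de^{-\mathrm ix_i/2}\cos^r\frac{x_i}2
\quad(r\text{ odd}).
\]
On $(\Z/n_s\Z)^d$ we use the Fourier vectors
$e_x(j)=n_s^{-d/2}e^{\mathrm ij\cdot x}$, $x\in(2\pi/n_s)\Z^d$. The
circulant hierarchy is given by
\begin{equation}\label{eq:circ}
A_se_x=f_s(x)e_x,\qquad P_se_\theta=\sum_{2x=\theta}p(x)e_x,\qquad
f_{s+1}(\theta)=\sum_{2x=\theta}|p(x)|^2f_s(x).
\end{equation}
Up to a scalar, $P_s$ inserts zeros and then applies the circulant with
symbol $p$. For $r=2$ it is multilinear interpolation. The $f_s$ are
trigonometric polynomials of bounded degree and do not depend on $L$.

The other two algebras are restrictions of \eqref{eq:circ}. Suppose that
$n_L$ is even and that $f$ is even in each variable.
\begin{itemize}
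\item For even $r$, the vectors that are odd under every reflection
$j_i\mapsto-j_i$ give the $\tau$ hierarchy, of size $n/2-1$ in each
direction.
\item For odd $r$, the vectors that are even under every reflection
$j_i\mapsto-1-j_i$ give the DCT-III hierarchy, of size $n/2$ in each
direction. Indeed, inserting zeros and applying $1+e^{-\mathrm ix}$
repeats each entry twice, which up to a scalar is the transposed cutting
operator of \cite{CST,TP}. The remaining factor of $p$ is a multiple of
$(1+\cos x)^{(r-1)/2}$.
\end{itemize}
All the matrices and their adjoints intertwine the reflections. Upper
bounds for the circulant hierarchy therefore hold in all three algebras.

Since $p$ vanishes on $\{0,\pi\}^d\setminus\{0\}$, the constants and the
vectors of mean zero are decoupled on every level. If $A$ is made
nonsingular by a rank one correction on the constants, as in \cite{TP},
one V-cycle annihilates the constants. We thus set $E=0$ on the constants
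and work with vectors of mean zero. In other words, $G_s$ is the set of
nonzero frequencies of level $s$.

\begin{defn}\label{def:smooth}
\emph{Admissible smoothers} are $U_s=u(A_s/\lambda_s)$ and
$V_s=v(A_s/\lambda_s)$, $s<L$, where the $\lambda_s$ do not depend on $L$
and $\|f_s\|_\infty\le\lambda_s\lesssim\|f_s\|_\infty$. Here $u,v$ are
fixed real polynomials with $u(0)=v(0)=1$, $v'(0)<0$, and $|u|\le1$,
$|v|<1$ on $(0,1]$.
\end{defn}

Richardson smoothing corresponds to $\lambda_s=\|f_s\|_\infty$,
$u(a)=(1-\omega a)^{\nu_1}$ and $v(a)=(1-\omega a)^{\nu_2}$, with
$0<\omega<2$, $\nu_1\ge0$ and $\nu_2\ge1$. From now on the hierarchy is
one of the three above and the smoothers are admissible.

For $x\in[-\pi,\pi)^d$ and a level $s$, write
\begin{equation}\label{eq:alias}
2^sx=\theta+2\pi\mu,\qquad\theta\in[-\pi,\pi)^d,\quad\mu\in\Z^d ,
\end{equation}
and put $\ang\mu=\prod_i(1+|\mu_i|)$ and
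$\Phi_s(x)=\prod_{j<s}|p(2^jx)|$. If $\theta\ne0$, then
\begin{equation}\label{eq:Qprod}
|(Q_0\cdots Q_{s-1})(x,\theta)|
=\Phi_s(x)\bigl(f(x)/f_s(\theta)\bigr)^{1/2}.
\end{equation}

\begin{lem}\label{lem:symbols}
If $\mu=0$, then $\Phi_s(x)\asymp1$. If $\mu\ne0$, then
$\Phi_s(x)\lesssim|\theta|^r\ang\mu^{-r}$ and
$1\lesssim2^s|x|\lesssim\ang\mu$. Moreover
$f_s(\theta)\asymp2^{-2qs}|\theta|^{2q}$, the polynomials $2^{2qs}f_s$
converge uniformly, and
\begin{equation}\label{eq:sm}
|1-U_s(\theta)|+|1-V_s(\theta)|\lesssim|\theta|^{2q},\qquad
B_s(\theta)\asymp1-|V_s(\theta)|\asymp|\theta|^{2q},\qquad
1+S_s(\theta)\gtrsim1
\end{equation}
for $\theta\in G_s$ and $0\le s\le L$. In particular the hierarchy is
diagonal.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:Phi}
\Phi_s(x)=\prod_i\Bigl|\frac{\sin(\theta_i/2)}{2^s\sin(x_i/2)}\Bigr|^r .
\end{equation}
The $i$th factor lies in $[(2/\pi)^r,1]$ if $\mu_i=0$, and it is at most
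$|\theta_i/(2\mu_i)|^r$ otherwise. This gives the bounds on $\Phi_s$. In
the sum
$2^{2qs}f_s(\theta)=\sum_{2^sx=\theta}\Phi_s(x)^2\,2^{2qs}f(x)$, the term
with $\mu=0$ is comparable to $|\theta|^{2q}$. The other terms are
$O(|\theta|^{2r}\ang\mu^{2q-2r})$, which is summable because $r\ge q+1$.
For fixed $\theta$ and $\mu$, each term has a limit as $s\to\infty$. So
the sum converges pointwise, and hence uniformly, as the degrees are
bounded. For $s<L$, \eqref{eq:sm} follows from
$f_s(\theta)/\lambda_s\asymp|\theta|^{2q}$ and
Definition~\ref{def:smooth}. For $s=L$ it holds because
$|\theta|\ge2\pi/n_L$.
\end{proof}

The energy estimate is essentially that of \cite{ADS,AD,TP}. We include
the short argument, due to McCormick \cite{Mc}, so as to have it in the
present setting.

\begin{lem}\label{lem:energy}
If $r\ge2q$, then $\|M\|_2\le\rho$ with $\rho<1$ independent of $L$.
\end{lem}

\begin{proof}
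Let $\Pi=I-Q_sQ_s^H$. We first show that, for some constant $K>1$,
\begin{equation}\label{eq:approx}
\|\Pi z\|_2^2\le K\bigl(\|z\|_2^2-\|V_sz\|_2^2\bigr).
\end{equation}
The orthogonal projection $\Pi$ is block diagonal, with one block of
order at most $2^d$ for each value of $\theta=2x$. By \eqref{eq:sm} it
suffices to prove $\|\Pi e_x\|_2^2\lesssim|x|^{2q}$. This is trivial for
$|x|\ge\pi/2$. Otherwise $x=\theta/2$, and
\[
\|\Pi e_x\|_2^2=\sum_{2x'=\theta,\ x'\ne x}
\frac{|p(x')|^2f_s(x')}{f_{s+1}(\theta)}
\lesssim|\theta|^{2r-2q}\lesssim|x|^{2q}.
\]
Now apply \eqref{eq:approx} to $z=\Pi w+Q_sM_{s+1}Q_s^Hw$. It gives
$\|V_sz\|_2^2\le(1-1/K)\|\Pi w\|_2^2+\|M_{s+1}Q_s^Hw\|_2^2$. By
\eqref{eq:M} and induction, $\|M_s\|_2^2\le1-1/K$.
\end{proof}

\section{V-cycle convergence in the Euclidean norms}\label{sec:vcycle}

We measure an error $z$ of mean zero in the norms
\[
\|z\|_{(t)}=\|A^{1/2+t/(2q)}z\|_2,\qquad t\in\mathbb R .
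\]
The values $t=-q$, $t=0$ and $t=q$ give the Euclidean norm of the error,
the energy norm and the Euclidean norm of the residual. If $W_t$ is the
diagonal matrix with entries $|x|^t$, then
$\|E^k\|_{(t)}\asymp\|W_tM^kW_t^{-1}\|_2$.

\subsection{Case $r>2q$}

Define $\alpha_U,\alpha_V\ge0$ by
\[
2^{\alpha_U}=\max_{[0,1]}\frac{2|u|}{1+uv},\qquad
2^{\alpha_V}=\max_{[0,1]}\frac{2|v|}{1+uv}.
\]
Both numbers vanish for a symmetric cycle.

\begin{prop}\label{prop:H}
The entry $H_s(x,y)$ vanishes unless $x$ and $y$ have the same
$\theta\ne0$ in \eqref{eq:alias}. In that case, if $\mu$ and $\mu'$ are
their indices,
\begin{equation}\label{eq:Hs}
H_s(x,y)\lesssim\ang\mu^{\alpha_V}\Phi_s(x)(2^s|x|)^q\cdot
\ang{\mu'}^{\alpha_U}\Phi_s(y)(2^s|y|)^q .
\end{equation}
Moreover, $\|W_tHW_t^{-1}\|_2\lesssim1$ provided that
\begin{equation}\label{eq:range}
\alpha_V+\max(q+t,0)<r-\tfrac12,\qquad
\alpha_U+\max(q-t,0)<r-\tfrac12 .
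\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:sm},
$\tilde V_j(2^jx)\le\min\{2^{\alpha_V},1+C(2^j|x|)^{2q}\}$. The factors
with $2^j|x|\le1$ have a bounded product, and there are at most
$\log_2\ang\mu+C$ other indices $j<s$. Hence
$\prod_{j<s}\tilde V_j(2^jx)\lesssim\ang\mu^{\alpha_V}$, and likewise for
$\tilde U$. Since $\tilde B_s(\theta)/f_s(\theta)\lesssim2^{2qs}$, the
bound \eqref{eq:Hs} follows from \eqref{eq:Qprod}.

Multiply the first factor in \eqref{eq:Hs} by $(2^s|x|/|\theta|)^t$. By
Lemma~\ref{lem:symbols}, the result is $O(|\theta|^q)$ if $\mu=0$, and
$O(|\theta|^{r-t}\ang\mu^{\alpha_V-r+\max(q+t,0)})$ if $\mu\ne0$. Treat
the second factor in the same way, with $-t$ in place of $t$. Condition
\eqref{eq:range} implies $r-|t|>q$. So, for some $\beta>1/2$,
\[
|x|^tH_s(x,y)|y|^{-t}\lesssim
|\theta|^q\ang\mu^{-\beta}\cdot|\theta|^q\ang{\mu'}^{-\beta}.
\]
By the Cauchy--Schwarz inequality in $(s,\theta)$, it remains to prove
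\[
\sum_s\sum_{\theta\in G_s}\Bigl(\sum_{2^sx=\theta}|\theta|^q
\ang\mu^{-\beta}|z(x)|\Bigr)^2\lesssim\|z\|_2^2 .
\]
Take $0<\varepsilon<2\beta-1$, so that
$\sum_\mu\ang\mu^{\varepsilon-2\beta}<\infty$. By Cauchy--Schwarz again,
the left side is at most a constant times
\[
\sum_x|z(x)|^2\sum_s|\theta|^{2q}\ang\mu^{-\varepsilon}\lesssim
\sum_x|z(x)|^2\sum_s
\min\bigl\{(2^s|x|)^{2q},(2^s|x|)^{-\varepsilon}\bigr\}
\lesssim\|z\|_2^2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:pos}
In the setting of \S\ref{sec:algebras}, let $r\ge2q$ and let $t$ satisfy
\eqref{eq:range}. Then $\|E^k\|_{(t)}\le C\eta^k$ for all $k$, with $C$
and $\eta<1$ independent of $L$. In particular, let $r>2q$.
\begin{enumerate}
\item[(a)] If $u=v$, the V-cycle is optimal in $\|\cdot\|_{(t)}$ for all
$|t|<r-q-1/2$, and hence in the Euclidean norm of the residual and of
the error.
\item[(b)] If $0\le v\le u$ on $[0,1]$, or if $u(a)=1-2a$ and
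$v(a)=1-a$, the V-cycle is optimal in the Euclidean norm of the residual.
\end{enumerate}
\end{thm}

\begin{proof}
Condition \eqref{eq:range} is open, so it also holds for $t/\vartheta$
with some $\vartheta<1$. Apply \eqref{eq:interp} with
$W=W_{t/\vartheta}$, using Lemma~\ref{lem:energy} and
Proposition~\ref{prop:H}. All stencils are bounded, so a cycle costs
$O(n^d)$ operations. Part (a) is the case $\alpha_U=\alpha_V=0$.

For $t=q$ and $r\ge2q+1$, condition \eqref{eq:range} holds as soon as
$\alpha_V<1/2$ and $\alpha_U\le2$. If $0\le v\le u$, then $\alpha_V=0$
and $\alpha_U\le1$. For the last pair, $1+uv=1-v+2v^2\ge7/8$. Hence
$2^{\alpha_V}\le2/(2\sqrt2-1)<\sqrt2$ and $2^{\alpha_U}\le16/7$.
\end{proof}

Theorem~\ref{thm:dom} controls each level separately, and each level acts
locally on the grid. The usual Calder\'on--Zygmund splitting into near
and far parts then gives a pointwise estimate.

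\begin{thm}\label{thm:max}
In the setting of \S\ref{sec:algebras}, let $r>2q$ and $u=v$. In the
maximum norm on the grid, $\|E^k\|_\infty\le C\eta^k\log n$ for all
$k\ge1$, with $C$ and $\eta<1$ independent of $L$.
\end{thm}

\begin{proof}
We have to bound $\|(E^H)^k\delta_i\|_1$, where $\delta_i$ is the unit
vector at a grid point $i$. Choose cubes containing $i$, of sides
$1,2,\dots,2^L$ and $n$. Taking differences of their normalized indicator
functions, we write $\delta_i$ as a constant plus $h_0+\dots+h_L$. Here
$h_j$ has mean zero, is supported within distance $O(2^j)$ of $i$, and
satisfies $\|h_j\|_1\le2$ and $\|h_j\|_2\lesssim2^{-jd/2}$. Its Fourier
coefficients obey $|\hat h_j(y)|\lesssim n^{-d/2}2^j|y|$. It suffices to
show that $\|(E^H)^kh_j\|_1$ decays geometrically in $k$, uniformly in
$j$ and $L$.

Since $M$ is Hermitian,
\[
(E^H)^kh_j=h_j-\sum_{s=0}^LK_sh_j,\qquad
K_s=A^{1/2}\bigl(M_{(s-1)}^k-M_{(s)}^k\bigr)A^{-1/2}.
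\]
Theorem~\ref{thm:dom}, \eqref{eq:Hs} and Lemma~\ref{lem:symbols} give
$|K_s(x,y)|\lesssim k\ang\mu^{2q-r}\ang{\mu'}^{-r}$ in the frequency
basis. Also $|\hat h_j(y)|\lesssim n^{-d/2}2^{j-s}\ang{\mu'}$. The series
$\sum\ang{\mu'}^{1-r}$ and $\sum\ang\mu^{4q-2r}$ converge because
$r\ge2q+1\ge3$, and $\theta$ takes at most $(n/2^s)^d$ values. Therefore
\begin{equation}\label{eq:Kh}
\|K_sh_j\|_2\lesssim k\,2^{j-s}\,2^{-sd/2}.
\end{equation}

For $s<L$, the matrix $A^{1/2}M_{(s)}A^{-1/2}$ propagates the residual in
a cycle that only applies bounded stencils on the levels $0,\dots,s$. So
it enlarges supports by a distance $O(2^s)$. Thus $K_sh_j$ is supported
within distance $O(k2^s+2^j)$ of $i$, and this is trivially true for
$s=L$ as well.

Given an integer $m\ge0$, take a cube of side $O(k2^{j+m})$ that contains
the supports of $h_j$ and of all $K_sh_j$ with $s\le j+m$. Inside this
cube use $\|(E^H)^k\|_2\lesssim\eta_0^k$, where $\eta_0<1$ comes from
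Theorem~\ref{thm:pos}. Outside it use \eqref{eq:Kh} for $s>j+m$. By the
Cauchy--Schwarz inequality,
\[
\|(E^H)^kh_j\|_1\lesssim k^{d/2}2^{md/2}\eta_0^k+k^{1+d/2}2^{-m}.
\]
Choose $m=\lfloor\varepsilon k\rfloor$, with $\varepsilon>0$ so small
that $2^{\varepsilon d/2}\eta_0<1$.
\end{proof}

\subsection{Case $r\le2q$}

Let $\eone=(1,0,\dots,0)$. We now assume that $2^{2qs}\lambda_s$
converges, so that $f_s/\lambda_s$ has a uniform limit $a_\infty$, and
that
\begin{equation}\label{eq:N}
uv\ge0\ \text{ on }[0,1],\qquad
v\bigl(a_\infty(2^{-j}\pi\eone)\bigr)\ne0\quad(j=0,1,2,\dots).
\end{equation}
For Richardson smoothing the convergence follows from
Lemma~\ref{lem:symbols}, and \eqref{eq:N} holds whenever $\omega<1$. For
symmetric Richardson smoothing it excludes only finitely many
$\omega\in[1,2)$, because $a_\infty(2^{-j}\pi\eone)\to0$.

The mechanism is as follows. Each prolongation creates a mirror copy of a
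smooth mode. For $r\le2q$ this copy carries, up to a constant, at least
as much residual as the mode itself. It is damped by a fixed factor and
is smooth again a few levels later, where it can be copied in turn. The
number of such histories outweighs the damping. To exclude cancellations
in the powers of $M$ we use an elementary lemma.

\begin{lem}\label{lem:coef}
Given $\delta,C_1>0$, there is $c>0$ with the following property. Let
$\Psi=\sum_{i\ge1}\Psi_i\zeta^i$ be analytic with $|\Psi|\le C_1J$ on
$|\zeta|\le\delta$, let $|\Psi_1|\ge J/C_1$, and write
$e^\Psi=\sum_k\varphi_k\zeta^k$. Then
\[
\frac{|\Psi_1|}{2k}\le\frac{|\varphi_k|}{|\varphi_{k-1}|}
\le\frac{3|\Psi_1|}{2k},\qquad1\le k\le cJ .
\]
\end{lem}

\begin{proof}
We have $\varphi_0=1$, $k\varphi_k=\sum_{i=1}^ki\Psi_i\varphi_{k-i}$ and
$|\Psi_i|\le C_1J\delta^{-i}$. If the claim holds for all indices below
$k\le cJ$, then $|\varphi_{k-i}|\le(2C_1c)^{i-1}|\varphi_{k-1}|$. Hence
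\[
|k\varphi_k-\Psi_1\varphi_{k-1}|\le C_1J|\varphi_{k-1}|
\sum_{i\ge2}i\delta^{-i}(2C_1c)^{i-1}
\le\tfrac12|\Psi_1\varphi_{k-1}|
\]
when $c$ is small enough.
\end{proof}

\begin{prop}\label{prop:paths}
Assume \eqref{eq:N}, let $t\ge r-q$, and put $y=(2\pi/n)(1,\dots,1)$.
There are positive constants $g,J_0,L_0,C$ and $c\le1/C$ with the
following property. For $L\ge L_0$ and every integer $J$ with
$J_0\le J\le L/(6g)$, there is a set $X\subset G_0\setminus\{y\}$ such
that
\begin{gather}
\sum_{x\in X}(|x|/|y|)^{2t}\,|M(x,y)|^2\ge c\,4^J,\label{eq:mass}\\
\frac J{Ck}\le\frac{|M^{k+1}(x,y)|}{|M^k(x,y)|}\le\frac{CJ}k
\qquad(x\in X,\ 1\le k\le cJ).\label{eq:ratio}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: the set $X$.} Let $C_0$ be the constant in the first bound
of \eqref{eq:sm}, and fix $j_0\ge2$ with
$C_0(2\pi2^{-j_0})^{2q}\le1/2$. Consider a product of values of the $U_s$
or of the $V_s$ at frequencies of modulus at most $2\pi2^{-j}$, with at
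most one factor for each $j\ge j_0$. Every such product is at least
\[
c_0=\prod_{j\ge0}(1-2^{-2qj-1})>0 .
\]
Let $g\ge j_0$ be an integer, to be fixed in Step 2. For $i=1,\dots,J$
choose a level $s_i$ with $L-2gi-g<s_i\le L-2gi$. Then $s_i>L/2$ and
$s_i-s_{i+1}>g$. Put
\[
y_s=2^sy,\qquad x_s=y_s+\pi\eone\sum_{i:\,s_i\ge s}2^{s-s_i},\qquad
\ell=s_1+1 .
\]
We have $x_s\in G_s$ and $2x_s=x_{s+1}$ modulo $2\pi\Z^d$. Also
$x_s\ne y_s$ for $s<\ell$, while $x_\ell=y_\ell$ and $0<L-\ell<3g$. The
$g^J$ choices of levels give distinct points $x=x_0$, and $X$ is the set
of these points.

Split the levels $s<\ell$ into the $J$ \emph{runs} $s_i\ge s>s_{i+1}$,
where $s_{J+1}=-1$. Each run has more than $g$ levels. On the $i$th run,
with $j=s_i-s$,
\begin{equation}\label{eq:run}
x_s=2^{-j}(\pi\eone+\epsilon_i),\qquad|\epsilon_i|\le2\pi2^{-g}.
\end{equation}

\emph{Step 2: proof of \eqref{eq:mass}.} For $j<j_0$ we have
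$s>L/2-j_0$. So $V_s(x_s)$ is as close as we wish to the nonzero number
$v(a_\infty(2^{-j}\pi\eone))$ once $g$ and $L$ are large. The factors
$V_s(x_s)$ with $j\ge j_0$ have product at least $c_0$. Hence the product
of $|V_s(x_s)|$ over a run is at least a constant $c_*>0$ that is the
same for all large $g$ and $L$. We fix such a $g$ with $gc_*^2\ge4$. From
here on, constants may depend on $g$.

Because $x_s\ne y_s$ for $s<\ell$, the diagonal terms in \eqref{eq:Y} do
not contribute on these levels, and
\begin{equation}\label{eq:entry}
Y(x,y)=Y_\ell(y_\ell,y_\ell)\prod_{s<\ell}
\frac{V_s(x_s)\,Q_s(x_s,x_{s+1})\,\overline{Q_s(y_s,y_{s+1})}\,U_s(y_s)}
{D_s(x_s)\,D_s(y_s)} .
\end{equation}
Take $\gamma=0$, so that $D_s=I$, $Y_\ell=T_\ell$ and $Y(x,y)=-M(x,y)$.
All coordinates of $y_\ell$ lie in $(0,\pi)$ and are comparable to $1$.
By \eqref{eq:M},
$|T_\ell(y_\ell,y_\ell)|\ge1-|V_\ell(y_\ell)|\gtrsim1$. Next,
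$\prod_{s<\ell}U_s(y_s)\ge c_0$. The points $x$ and $y$ differ only in
the first coordinate, and $2^{-\ell}\asymp|y|\le|x|$. So
\eqref{eq:Qprod} and \eqref{eq:Phi} give
\[
\prod_{s<\ell}|Q_s(y_s,y_{s+1})|\gtrsim1,\qquad
\prod_{s<\ell}|Q_s(x_s,x_{s+1})|\gtrsim(|x|/|y|)^{q-r}.
\]
Since $t\ge r-q$, we obtain $(|x|/|y|)^t|M(x,y)|\gtrsim c_*^J$. Squaring
and summing over the $g^J$ points of $X$ proves \eqref{eq:mass}.

\emph{Step 3: proof of \eqref{eq:ratio}.} Let $\gamma=\zeta/(1-\zeta)$.
By \eqref{eq:gen} and \eqref{eq:entry},
\[
\sum_{k\ge0}\frac{M^{k+1}(x,y)}{M(x,y)}\,\zeta^k=
\frac{Y_\ell(y_\ell,y_\ell)}{(1-\zeta)^2\,T_\ell(y_\ell,y_\ell)}
\prod_{s<\ell}\frac1{D_s(x_s)D_s(y_s)} .
\]
Since $L-\ell<3g$, Lemma~\ref{lem:rec} shows that
$Y_\ell(y_\ell,y_\ell)$ is uniformly bounded in the unit disc. Hence the
fraction in front of the product has a uniformly bounded analytic
logarithm, vanishing at $0$, on a fixed disc $|\zeta|\le\delta\le1/5$. On
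that disc $|\Gamma_s|\le I/4$, so $|\log D_s|\lesssim B_s$ for the
diagonal entries. By \eqref{eq:sm} and \eqref{eq:run},
$\sum_{s<\ell}B_s(x_s)\lesssim J$ and $\sum_{s<\ell}B_s(y_s)\lesssim1$.
Thus the series equals $e^\Psi$, with $\Psi(0)=0$ and $|\Psi|\lesssim J$
for $|\zeta|\le\delta$, and
\[
\Psi'(0)=-\sum_{s<\ell}B_s(x_s)\Gamma_s'(x_s)+O(1).
\]
Here $\Gamma_s'$ is the derivative of $\Gamma_s$ at $\zeta=0$. By
\eqref{eq:Gamma}, $\Gamma_0'=I$ and
$\Gamma_{s+1}'=Q_s^HS_s\Gamma_s'Q_s$. All terms in this recursion are
nonnegative, because $uv\ge0$. Keeping only the term that comes from the
frequency $2^{-s}\theta$ on level $0$, we find for
$|\theta|\le2\pi2^{-j_0}$ that
\[
\Gamma_s'(\theta)\ge
\frac{\Phi_s(2^{-s}\theta)^2f(2^{-s}\theta)}{f_s(\theta)}
\prod_{j<s}S_j(2^{j-s}\theta)\gtrsim1 .
\]
So $B_s(x_s)\Gamma_s'(x_s)\gtrsim1$ on the level $s=s_i-j_0$ of each run.
It follows that $|\Psi'(0)|\asymp J$ for $J\ge J_0$, and
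Lemma~\ref{lem:coef} gives \eqref{eq:ratio}.
\end{proof}

\begin{thm}\label{thm:neg}
In the setting of \S\ref{sec:algebras}, assume that $2^{2qs}\lambda_s$
converges and that \eqref{eq:N} holds. Let $t\ge r-q$; if $r\le2q$, this
includes the Euclidean norm of the residual. Let $z=e_y$ with
$y=(2\pi/n)(1,\dots,1)$, or its odd or even symmetrization in the $\tau$
and DCT-III cases. There are $\alpha,c>0$ such that, for all large $L$:
\begin{enumerate}
\item[(a)] $\|E^kz\|_{(t)}\ge n^\alpha\|z\|_{(t)}$ for
$1\le k\le c\log n$;
\item[(b)] $\|\chi(E)z\|_{(t)}>\frac12\|z\|_{(t)}$ for every polynomial
$\chi$ with $\chi(1)=1$ and degree at most $c\log\log n$.
\end{enumerate}
If $u=v$, then also $\|E^k\|_{(-t)}\ge n^\alpha$ for $1\le k\le c\log n$.
\end{thm}

\begin{proof}
The entry $M(x,x')$ vanishes unless $2^Lx=2^Lx'$. Since $n_L\ge3$, the
$2^d$ reflections of $y$ lie in different blocks of $M$. The reflections
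are unitary and commute with $A$ and $E$. So symmetrization does not
change the ratios of norms in (a) and (b), and we may take $z=e_y$.

(a) Apply Proposition~\ref{prop:paths} with $J=\lfloor L/(6g)\rfloor$.
The ratios in \eqref{eq:ratio} are at least $1$. Hence \eqref{eq:mass}
gives $\|E^kz\|_{(t)}\gtrsim2^J\|z\|_{(t)}$ for $1\le k\le cJ$. If $u=v$,
then $M$ is Hermitian and $\|E^k\|_{(-t)}=\|E^k\|_{(t)}$.

(b) Write $\chi(M)=I-\sum_{i=0}^{k-1}\beta_i(I-M^{i+1})$, where
$1\le k\le c'\log L$ and $c'$ is small. Suppose that
$\|\chi(E)z\|_{(t)}\le\frac12\|z\|_{(t)}$. Then
$|\chi(M)(y,y)|\le1/2$, and so $\max_i|\beta_i|\ge1/(4k)$.

Let $R=5C$, with $C$ as in \eqref{eq:ratio}, and let
$w_i(\xi)=|\beta_i|\xi^i/i!$. As a function of $\log\xi$, the quantity
$\log\max_iw_i(\xi)$ is convex and has at most $k$ linear pieces. For
small $c'$ and large $L$ we can therefore find an integer
$J\in[\sqrt L,L/(6g)]$ such that a single index $i_0$ attains the maximum
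for all $\xi\in[J/R,RJ]$. Evaluating at the two endpoints gives
$w_i(J)\le R^{-|i-i_0|}w_{i_0}(J)$. Let $X$ be the set corresponding to
this $J$. By \eqref{eq:ratio}, for $x\in X$,
\[
|\beta_iM^{i+1}(x,y)|\le5^{-|i-i_0|}\,|\beta_{i_0}M^{i_0+1}(x,y)| .
\]
Consequently
\[
|\chi(M)(x,y)|\ge\tfrac12\max_i|\beta_iM^{i+1}(x,y)|
\ge\frac{|M(x,y)|}{8k}.
\]
By \eqref{eq:mass},
$\|\chi(E)z\|_{(t)}\gtrsim k^{-1}2^{\sqrt L}\|z\|_{(t)}$. This is a
contradiction for large $L$.
\end{proof}

Part (b) covers conjugate gradients and GMRES preconditioned by the
V-cycle, since their $k$th error is $\chi(E)z$ with $\deg\chi\le k$ and
$\chi(1)=1$. Theorems~\ref{thm:pos} and~\ref{thm:neg} together give the
threshold.

\begin{cor}\label{cor:iff}
In the setting of \S\ref{sec:algebras}, where $r>q$, use $\nu\ge1$
pre-smoothing and $\nu$ post-smoothing Richardson steps. For every
$\omega\in(0,1)$, and for all but finitely many $\omega\in[1,2)$, the
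following are equivalent: the V-cycle is optimal in the Euclidean norm of
the residual; it is optimal in the Euclidean norm of the error; $r>2q$.
\end{cor}

\section{Examples}\label{sec:examples}

\subsection{DCT-III matrices}

The method of \cite[Theorem 4.7]{TP} has $r=2q+1$, $u=1$ and $v(a)=1-a$.
The experiments in that paper add the pre-smoother $u(a)=1-2a$. By
Theorem~\ref{thm:pos}(b), both cycles meet the residual stopping test
after a number of steps that is bounded independently of the size. This
holds for every $q$ and, with tensor product projectors, in every
dimension.

It is suggested at the end of \cite{TP} that the order of the projector
might be lowered. The polynomial $(1+\cos x)^{q'}$ with $q/2\le q'<q$
gives $q<r<2q$. By Theorem~\ref{thm:neg}, it is not optimal in the
residual norm for any Richardson parameter $\omega<1$. This does not
contradict the tables of \cite{TP}, whose smoothers do not satisfy
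\eqref{eq:N}.

\subsection{The Poisson equation}

Take the five-point Laplacian on a square with Dirichlet conditions,
bilinear interpolation and Galerkin coarse matrices. This is the $\tau$
case with $d=2$, $q=1$ and $r=2$. With $\xi_i=1-\cos x_i$, induction on
\eqref{eq:circ} gives
\[
4^sf_s=2(\xi_1+\xi_2-2c_s\xi_1\xi_2),\qquad c_s=(1-4^{-s})/3 .
\]
The diagonal entry of $A_s$ is $4^{1-s}(1-c_s)$, and $\|f_s\|_\infty$ is
at most twice this number. Let $\lambda_s$ be twice the diagonal entry.
Then $\nu$ damped Jacobi steps before and after the coarse grid
correction correspond to $u(a)=v(a)=(1-2\omega a)^\nu$, with
$0<\omega<1$. Since $a_\infty(x_1,0)=\frac38(1-\cos x_1)$, condition
\eqref{eq:N} holds unless $\omega=2/3$.

In particular, for the customary value $\omega=4/5$ and any $\nu$, the
worst-case number of V-cycles needed to halve the Euclidean residual is
of exact order $\log n$. The lower bound is Theorem~\ref{thm:neg}, and
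the upper bound follows from Lemma~\ref{lem:energy}.

In one dimension, the growth in the first cycle can be checked by hand.
Let $A_s=4^{-s}\operatorname{tridiag}(-1,2,-1)$, of order $2^{L-s+1}-1$.
Use linear interpolation $P$, full weighting, and one post-smoothing
Jacobi step with $\omega=2/3$, so that
$V=\frac13\operatorname{tridiag}(1,1,1)$. Start from zero with the
right-hand side $\mathbf 1=(1,\dots,1)^T$, which is restricted to
$\mathbf 1$ on every level. Let $w_s$ be $A_s$ times the vector returned
by level $s$. If $\mathcal I$ denotes insertion of zeros, then
$A_sP=2\mathcal IA_{s+1}$. Hence $w_L=1$ and
\[
w_s=(I-V)\mathbf 1+2V\mathcal Iw_{s+1}\ge2V\mathcal Iw_{s+1}.
\]
It follows that $w_0(j)\ge(2/3)^L\sigma_j$ for $1\le j\le2^L$, where
$\sigma_j$ is Stern's diatomic sequence: $\sigma_0=0$, $\sigma_1=1$,
$\sigma_{2j}=\sigma_j$ and $\sigma_{2j+1}=\sigma_j+\sigma_{j+1}$. When
$L$ increases by one, the vector formed by
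$\sum_{j<2^L}(\sigma_j^2+\sigma_{j+1}^2)$ and
$\sum_{j<2^L}\sigma_j\sigma_{j+1}$ is multiplied by
$\left(\begin{smallmatrix}3&4\\1&2\end{smallmatrix}\right)$. This matrix
has spectral radius $(5+\sqrt{17})/2$. Therefore
\[
\frac{\|w_0\|_2^2}{\|\mathbf 1\|_2^2}\gtrsim
\Bigl(\frac{5+\sqrt{17}}9\Bigr)^L ,
\]
and the residual $\mathbf 1-w_0$, relative to the initial one, grows at
least like $n^\alpha$ with $\alpha\approx0.0098$. So small an exponent
would be hard to notice in computations. Theorem~\ref{thm:neg} is an
asymptotic statement and does not predict poor performance at practical
sizes.

\section{Computational costs and conclusions}\label{sec:concl}

One cycle costs $O(n^d)$ operations for every fixed $r$. Under the
assumptions of Corollary~\ref{cor:iff}, reducing the Euclidean residual
by a fixed factor therefore costs $O(n^d)$ if $r>2q$, and at least
$cn^d\log n$ in the worst case if $r\le2q$. The DCT-III cutting operator
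supplies exactly the one additional order that is needed.

There is also a consequence for preconditioning. Spectral equivalence is
not preserved by squaring, a difficulty studied by Braess and Peisker
\cite{BP}. Let $N=(I-E)A^{-1}$ be the preconditioner defined by one
symmetric V-cycle. If $r>2q$, Theorem~\ref{thm:pos} bounds $\|NA\|_2$ and
$\|(NA)^{-1}\|_2$ uniformly. Hence $N^2$ is spectrally equivalent to
$A^{-2}$, with constants independent of the size.

The proofs use the fact that all the smoothers and coarse matrices are
diagonal in the frequency basis. They do not cover Gauss--Seidel
smoothing, block symbols or variable coefficients. For symmetric cycles
with $r\ge2q$ and $r-q-1/2\le|t|<r-q$, Theorem~\ref{thm:crit} reduces
optimality to a bound on $(I+E)^{-1}$, but we have not determined when
that bound holds. Nor have we shown that the two $\log\log n$ bounds, in
Theorems~\ref{thm:max} and~\ref{thm:neg}(b), are sharp.

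\end{document}
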